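# Twisted Dirichlet–Neumann Averaging: Superexponential Accuracy without Domain Extension

Claude

*Autonomous unpublished manuscript*

**MSC Codes:** 60G15, 60G60, 60H15, 65C20, 65D32

**Abstract.** The Dirichlet–Neumann averaging (DNA) method of Kutri and Scheichl produces stationary Gaussian random fields from boundary value problems on a cube. Its periodisation error is controlled by enlarging the cube. For Matérn covariances, this error decays exponentially in the side length and deteriorates as the correlation length grows. We make two contributions. First, we keep the unit cube and average $m$ independent fields whose Dirichlet and Neumann conditions are rotated into one another. For suitable angles and weights, the average is stationary and has covariance error at most $\exp(-c\,m^{1/d}\log m)$, where $c$ depends only on the dimension $d$. For Matérn fields with integer $\nu+d/2$, the exponent $1/d$ improves to $1/(d-1)$. Each Matérn summand solves the usual stochastic partial differential equation with local boundary conditions. Second, we prove lower bounds for a class of samplers that includes all such averages and padding by whole cubes. The rates are optimal in this class whenever $\nu+d/2$ is not an integer or $d\le2$.

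---

Monte Carlo methods in spatial statistics and uncertainty quantification consume many realisations of a Gaussian random field (GRF). We consider centred GRFs on $D=(0,1)^d$ with an isotropic covariance $\varphi$. The main example is the Matérn family with smoothness $\nu$ and correlation length $\ell$, for which we write
$$\kappa=\sqrt{2\nu}/\ell,\qquad s=\nu+d/2.$$
Many fast samplers replace $\mathbb R^d$ by a box with artificial boundary conditions. We ask how much work is needed to suppress the effect of those conditions.

Circulant embedding [9, 19] is exact on a uniform grid once the box has been padded sufficiently [10]. The smooth periodisation of Bachmayr, Graham, Nguyen and Scheichl [1] is exact with a padding that is independent of the grid, although their sufficient size grows with $\ell$. These methods alter the spectral density and rely on the Fast Fourier Transform (FFT).

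The stochastic partial differential equation (SPDE) approach [15] keeps the Matérn spectral density and can therefore use sparse elliptic solvers. For Dirichlet, Neumann and periodic conditions, Khristenko et al. [11] showed that its covariance error decays exponentially in the width of the padding. Robin conditions can reduce the error, and they remove it for the exponential covariance on an interval [8].

Kutri and Scheichl [12] average $2^d$ independent fields with Dirichlet and Neumann conditions on $(0,\alpha)^d$. The result is stationary and can be computed by fast transforms or from the SPDE. It has since been used in [5, 13]. For $\nu\ge1/2$, large $\alpha$ and a large number $n'$ of modes per direction, their main estimate [12, Proposition 2.5] bounds the covariance error by
$$C\big(\alpha^{2\nu+d}(n')^{-2\nu}+\alpha^{\nu-1/2}e^{-2\vartheta\kappa\alpha}\big),\qquad 0<\vartheta<1.$$
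Barnett, Greengard and Rachh [4, Theorem 5] bound the same Fourier sum, with a truncation term of order $(\alpha/n')^{2\nu}$. The exponential order of the second term cannot be improved by a finer analysis, as (1.7) below shows.

Our first main result, Proposition 2.5, goes beyond this order. In place of one box of volume $m=\alpha^d$, we use $m$ independent problems on $D$ with *twisted* Dirichlet–Neumann conditions. Both methods then use $2^dm$ scalar fields per unit cube. For large $m$, their errors $\varepsilon$ before truncation compare as follows.

| Method | Parameters | $\log(1/\varepsilon)$ |
|---|---|---|
| Padded DNA [12] | any $\nu$ | at most $(2+o(1))\,\kappa m^{1/d}$ |
| Twisted DNA | any $\nu$ | at least $c\,m^{1/d}(\kappa+\log m)$ |
| Twisted DNA | $s\in\mathbb N$, $d\ge2$ | at least $c\,m^{1/(d-1)}\log m$ |
| Twisted DNA | $s\in\mathbb N$, $d=1$ | $\infty$, once $m\ge2s+2$ |

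The new bounds hold for all $\nu>0$ and do not deteriorate as $\ell\to\infty$. In the standard planar case $\nu=1$, the error drops from $e^{-c\kappa\sqrt m}$ to $m^{-cm}$. Stationarity and the SPDE interpretation are both retained.

Our second main result, Proposition 3.5, concerns every sampler that arises from the method of images with a given number of fields. It shows that the new rates are optimal in this class, up to the constant in the exponent, if $s\notin\mathbb N$ or $d\le2$. For $s\in\mathbb N$ and $d\ge3$, our upper and lower bounds do not match.

Several ingredients have earlier origins. Averaging over twisted periodic conditions is standard in solid-state physics [14]. So is choosing twists that cancel the nearest lattice shells [2, 6] or reproduce a prescribed quantity [7]. Representing distant images by a local expansion is standard for quasi-periodic Green's functions, see e.g. [3]. Obtaining positive cubature rules from convexity goes back to Tchakaloff [18]. Our contribution is to choose twists that also cancel the local expansion of the distant images, and to determine the resulting rates.

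Section 1 fixes notation and recalls the two sampling frameworks. Section 2 constructs the twisted average, with the error estimates in Section 2.1 and the SPDE formulation in Section 2.2. Section 3 proves the lower bounds.

## 1. Preliminaries

For vectors in $\mathbb R^d$ or $\mathbb C^d$, we write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The product $z\cdot z'$ is bilinear, and $|\gamma|_1$ is the order of a multiindex $\gamma$. At most $2d(3r)^{d-1}$ points of $\mathbb Z^d$ have maximum norm $r\in\mathbb N$. The integral test therefore gives
$$\sum_{\eta\in\mathbb Z^d,\ \|\eta\|_\infty\ge R}|\eta|^{-q}\le4d\,3^{d-1}R^{d-q},\qquad R\in\mathbb N,\quad q\ge d+1.\tag{1.1}$$

### 1.1. Problem Setting

As in [12], we measure errors in a stationary covariance by $\|f\|_\infty=\max_{\delta\in[-1,1]^d}|f(\delta)|$.

**Assumption 1.1.** The covariance $\varphi$ is integrable on $\mathbb R^d$, and there is a probability measure $G$ on $(0,\infty)$ with
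$$\varphi(x)=\rho(|x|)=\int e^{-t|x|^2}\,G(\mathrm dt).$$

This covers the Gaussian, powered exponential and integrable Cauchy covariances. It also covers the Matérn covariances, which we write as
$$\varphi=\frac{\kappa^{2\nu}}{\Gamma(\nu)}\psi_\nu,\qquad \psi_\mu(x)=\int_0^\infty t^{\mu-1}e^{-\kappa^2t-|x|^2/(4t)}\,\mathrm dt.\tag{1.2}$$
For $x\ne0$, the integral is defined for every $\mu\in\mathbb R$. Since $\kappa^2t/2+r^2/(4t)\ge\kappa r/2$, the Matérn covariance satisfies
$$\rho(r)\le2^\nu e^{-\kappa r/2}.\tag{1.3}$$

Let $L=\kappa^2-\Delta$. Away from the origin,
$$\partial_i\psi_\mu=-\tfrac12x_i\psi_{\mu-1},\qquad L\psi_\mu=(\mu+d/2-1)\psi_{\mu-1}.\tag{1.4}$$
The first identity follows by differentiation. The second follows by integration by parts, since $L+\partial_t$ annihilates $t^{-d/2}e^{-\kappa^2t-|x|^2/(4t)}$. In particular, if $s\in\mathbb N$, then $L^s\varphi=0$ away from the origin.

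### 1.2. Periodisation-Based Sampling

Let $S(\omega)=\int\varphi(x)e^{-i\omega\cdot x}\,\mathrm dx$ be the spectral density. Both $\varphi$ and $S$ are positive, bounded, integrable and radially decreasing, so their lattice sums converge absolutely. Integrating the Poisson summation formula for Gaussians against $G$ gives
$$2^{-d}\sum_{\omega\in\theta+\pi\mathbb Z^d}S(\omega)e^{i\omega\cdot\delta}=\sum_{\eta\in\mathbb Z^d}e^{-2i\theta\cdot\eta}\varphi(\delta+2\eta),\qquad\theta,\delta\in\mathbb R^d.\tag{1.5}$$

With $L^2$-normalised modes, the untruncated DNA field on $(0,\alpha)^d$ has covariance [12, Proposition 2.2]
$$\varphi^{(\pi)}_{2\alpha}(\delta)=\sum_{\eta\in\mathbb Z^d}\varphi(\delta+2\alpha\eta).\tag{1.6}$$
We call the terms with $\eta\ne0$ *images*. They are all positive, so
$$\|\varphi^{(\pi)}_{2\alpha}-\varphi\|_\infty\ge\rho(2\alpha-1).\tag{1.7}$$
In the Matérn case, the right-hand side is $e^{-(2+o(1))\kappa\alpha}$ as $\alpha\to\infty$. For fixed $\alpha$, the sum (1.6) tends to infinity with $\ell$.

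### 1.3. SPDE-Based Sampling

The Matérn spectral density is
$$S(\omega)=C_\nu\kappa^{2\nu}(\kappa^2+|\omega|^2)^{-s},\qquad C_\nu=(4\pi)^{d/2}\,\Gamma(s)/\Gamma(\nu).\tag{1.8}$$
It corresponds to the equation
$$L^{s/2}U=\sqrt{C_\nu}\,\kappa^\nu\,\mathcal W,\tag{1.9}$$
where $\mathcal W$ is white noise. On a bounded domain, the power of $L$ is defined spectrally. If a self-adjoint realisation of $L$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_j$, the solution is
$$U=\sqrt{C_\nu}\,\kappa^\nu\sum_j\lambda_j^{-s/2}\,\mathcal W(e_j)\,e_j,\tag{1.10}$$
and the $\mathcal W(e_j)$ are independent standard normal variables. The same definition applies to vector-valued fields.

## 2. Twisted Dirichlet–Neumann Averaging

The construction is easiest to see for $d=1$. For an angle $\theta$ and independent standard normal variables $\xi_\omega$, consider the two-component field
$$U_\theta(x)=\sum_{\omega\in\theta+\pi\mathbb Z}\xi_\omega\sqrt{S(\omega)}\begin{pmatrix}\cos\omega x\\ \sin\omega x\end{pmatrix}.$$
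At $x=0$, each mode satisfies a Neumann condition in its first component and a Dirichlet condition in its second. At $x=1$, it does so in a frame rotated by $\theta$. For $\theta=0$, the two components are the independent Neumann and Dirichlet fields of [12].

Take independent fields $U_\theta$ and $U_{-\theta}$, add their four components and divide by two. By Proposition 2.2 below, the result is stationary with covariance $\sum_\eta\cos(2\theta\eta)\varphi(\delta+2\eta)$. The images now have coefficients of both signs and can cancel.

For example, let $\varphi(\delta)=e^{-\kappa|\delta|}$ and $t=e^{-2\kappa}$. On $[-1,1]$ the error is
$$2\cosh(\kappa\delta)\sum_{\eta\ge1}t^\eta\cos(2\theta\eta)=2\cosh(\kappa\delta)\,\frac{t\,(\cos2\theta-t)}{1-2t\cos2\theta+t^2}.$$
It vanishes identically when $\cos2\theta=t$. Padded DNA with the same number of unknowns has $\alpha=2$ and error $2\cosh\kappa/(e^{4\kappa}-1)$, which is about $0.058$ for $\kappa=1$.

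### 2.1. Higher Dimensions and Error Estimates

For $\omega\in\mathbb R^d$, define the modes
$$e_\omega(x)=\bigotimes_{i=1}^d\begin{pmatrix}\cos\omega_ix_i\\ \sin\omega_ix_i\end{pmatrix}\in\mathbb R^{2^d},$$
with components indexed by $b\in\{0,1\}^d$. Let $\mathbb T=\mathbb R^d/\pi\mathbb Z^d$.

**Definition 2.1** – *Twisted DNA Field* –
A *twist rule* is a probability measure $\sigma$ on $\mathbb T$, with finitely many nodes $\theta_1,\dots,\theta_m$ and weights $w_1,\dots,w_m$, that is invariant under changing the sign of any coordinate. For $n\in\mathbb N\cup\{\infty\}$ and independent standard normal variables $\xi_{j,\omega}$, set
$$U_{j,n}=\sum_{\substack{\omega\in\theta_j+\pi\mathbb Z^d\\ \|\omega\|_\infty\le\pi n}}\xi_{j,\omega}\sqrt{S(\omega)}\,e_\omega,\qquad u_{\sigma,n}=2^{-d/2}\sum_{j=1}^m\sqrt{w_j}\sum_{b\in\{0,1\}^d}U^b_{j,n}.$$
We call $u_{\sigma,n}$ the *twisted DNA field*, and omit $n$ when $n=\infty$.

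The series converge in mean square. On a grid of spacing $1/n$, each $U_{j,n}$ can be evaluated by modulated FFTs in $O(n^d\log n)$ operations. The summands can be computed in parallel, or one after another with $O(n^d)$ working memory.

For $\eta\in\mathbb Z^d$ and $\theta\in\mathbb T$, let $\chi_\eta(\theta)=\prod_{i=1}^d\cos(2\eta_i\theta^{(i)})$, where $\theta^{(i)}$ is the $i$th coordinate of $\theta$.

**Proposition 2.2.** *The field $u_{\sigma,n}$ is a centred stationary GRF with covariance*
$$\varphi_{\sigma,n}(\delta)=2^{-d}\sum_{j=1}^mw_j\sum_{\substack{\omega\in\theta_j+\pi\mathbb Z^d\\ \|\omega\|_\infty\le\pi n}}S(\omega)e^{i\omega\cdot\delta}.\tag{2.1}$$
*In particular,*
$$\varphi_\sigma(\delta)=\sum_{\eta\in\mathbb Z^d}c_\eta\,\varphi(\delta+2\eta),\qquad c_\eta=\int\chi_\eta\,\mathrm d\sigma\in[-1,1].\tag{2.2}$$

**Proof.** The components of $e_\omega(x)$ sum to $\prod_i(\cos\omega_ix_i+\sin\omega_ix_i)$. By independence,
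$$\mathbb E\,u_{\sigma,n}(x)u_{\sigma,n}(y)=2^{-d}\sum_jw_j\sum_\omega S(\omega)\prod_{i=1}^d\big[\cos\omega_i(x_i-y_i)+\sin\omega_i(x_i+y_i)\big].$$
The weighted set of frequencies is invariant under each sign change $\omega_i\mapsto-\omega_i$. Hence every term of the expanded product that contains a sine sums to zero. The same happens when the exponential in (2.1) is expanded, and the remaining terms agree. Finally, (2.2) follows from (1.5) and the symmetry of $\sigma$. ∎

For $\alpha\in\mathbb N$, the uniform rule on $(\pi/\alpha)\mathbb Z^d/\pi\mathbb Z^d$ has $m=\alpha^d$ nodes and reproduces (1.6). Padded DNA thus corresponds to the trapezoidal rule on $\mathbb T$. We obtain a better rule by removing the near images individually and making the sum of all remaining images vanish to high order at the origin.

**Lemma 2.3.** Let $R\ge2\sqrt d$ and $K>d/2$ be integers, and put $J=K^d$. There is a twist rule with at most $2^d(R^d+J)$ nodes for which $g=\varphi_\sigma-\varphi$ extends holomorphically to $\{z\in\mathbb C^d:|z|<R\}$ and satisfies
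$$|g(z)|\le C_1R^d\rho(R)\,(|z|/R)^{2K}\quad\text{for }|z|\le R/2,\qquad C_1=8d\,3^{d-1}.\tag{2.3}$$
For a Matérn covariance with $s\in\mathbb N$, the same holds with $J=sK^{d-1}$.

**Proof.** On $\mathbb T$, consider the functions $\chi_\eta$ with $\eta\in\{0,\dots,R-1\}^d\setminus\{0\}$, together with
$$f_\gamma(\theta)=\sum_{\|\eta\|_\infty\ge R}\chi_\eta(\theta)\,(\partial^{2\gamma}\varphi)(2\eta),\qquad|\gamma|_1<K.$$
By Lemma A.1, the function $\varphi(2\eta+z)$ is holomorphic and bounded by $\rho(|\eta|)$ for $|z|<R$ and $\|\eta\|_\infty\ge R$. These bounds are summable. Cauchy's estimates then show that the series for $f_\gamma$ converges uniformly.

We thus have at most $R^d-1+J$ real continuous functions. Each has mean zero over $\mathbb T$ and is even in every coordinate. Collect them into one vector-valued function. The convex hull of its range is compact, and therefore contains the mean, which is the origin. By Carathéodory's theorem, the origin is a convex combination of at most $R^d+J$ values. Symmetrising the corresponding measure under sign changes gives a twist rule $\sigma$, with at most $2^d(R^d+J)$ nodes, that integrates all the functions to zero.

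For this rule, (2.2) becomes
$$g(z)=\sum_{\|\eta\|_\infty\ge R}c_\eta\,\varphi(z+2\eta).$$
This function is even in each coordinate, and $\partial^{2\gamma}g(0)=\int f_\gamma\,\mathrm d\sigma=0$ for $|\gamma|_1<K$. Hence all Taylor coefficients of $g$ of order below $2K$ vanish. We may therefore replace each $\varphi(z+2\eta)$ by its Taylor remainder. Lemma A.1 gives
$$|g(z)|\le2\rho(R)\sum_{\|\eta\|_\infty\ge R}(|z|/|\eta|)^{2K},\qquad|z|\le R/2,$$
and (2.3) follows from (1.1).

In the Matérn case with $s\in\mathbb N$, we keep only the $f_\gamma$ with $\gamma_d<s$. There are at most $sK^{d-1}$ of them. By (1.4), $L^sg=0$ near the origin. If $\gamma_d\ge s$, differentiating this equation expresses $\partial^{2\gamma}g(0)$ as a linear combination of values $\partial^{2\gamma'}g(0)$ with $|\gamma'|_1\le|\gamma|_1$ and $\gamma'_d<\gamma_d$. By induction on $\gamma_d$, we again have $\partial^{2\gamma}g(0)=0$ for all $|\gamma|_1<K$, and the estimate is unchanged. ∎

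The truncation error can be bounded independently of the rule. The next lemma is the counterpart for shifted lattices of the truncation estimate in [4].

**Lemma 2.4.** For a Matérn covariance and any twist rule,
$$\|\varphi_{\sigma,n}-\varphi_\sigma\|_\infty\le C_2\,(\kappa/n)^{2\nu},\qquad C_2=d\,(5/2)^{d-1}C_\nu\pi^{-2s}\Big(1+\frac1{2\nu}\Big).$$

**Proof.** For $r\in\mathbb N$, at most $2d(2r+3)^{d-1}\le2d(5r)^{d-1}$ points of $\theta_j+\pi\mathbb Z^d$ satisfy $\pi r<\|\omega\|_\infty\le\pi(r+1)$. At these points, $S(\omega)\le C_\nu\kappa^{2\nu}(\pi r)^{-2s}$. The claim follows from (2.1), from $\sum_jw_j=1$, and from $\sum_{r\ge n}r^{-1-2\nu}\le(1+\frac1{2\nu})n^{-2\nu}$. ∎

Combining the lemmas gives the first main result. For Matérn covariances, put $d_*=d-1$ if $s\in\mathbb N$, and $d_*=d$ otherwise.

**Proposition 2.5.**

*(a) There are $c,m_0>0$, depending only on $d$, with the following property. For every $\varphi$ satisfying Assumption 1.1 and every $m\ge m_0$, some twist rule with at most $m$ nodes satisfies*
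$$\|\varphi_\sigma-\varphi\|_\infty\le\exp\big(-c\,m^{1/d}\log m\big).$$

*(b) Let $\varphi$ be a Matérn covariance with any $\nu,\kappa>0$, and suppose $d_*\ge1$. There are $c,m_0>0$, depending only on $\nu$ and $d$, such that for every $m\ge m_0$ some twist rule with at most $m$ nodes satisfies, for all $n$,*
$$\|\varphi_{\sigma,n}-\varphi\|_\infty\le C_2\,(\kappa/n)^{2\nu}+\exp\big(-c\,\kappa m^{1/d}-c\,m^{1/d_*}\log m\big).$$

*(c) For a Matérn covariance with $d=1$ and $s\in\mathbb N$, some twist rule with at most $2s+2$ nodes satisfies $\varphi_\sigma=\varphi$ on $[-1,1]$.*

**Proof.** For (a) and (b), let $m'=2^{-d-1}m$ and $R=\lfloor(m')^{1/d}\rfloor$. Take $K=R$, except in (b) with $s\in\mathbb N$, where we take $K=\lfloor(m'/s)^{1/(d-1)}\rfloor$. For large $m$, Lemma 2.3 applies and gives a rule with at most $m$ nodes. Since $|\delta|\le\sqrt d$ on $[-1,1]^d$,
$$\|\varphi_\sigma-\varphi\|_\infty\le C_1R^d\rho(R)\,(d/R^2)^K\le\rho(R)\,R^{-K}$$
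once $R$ and $K$ exceed thresholds depending only on $d$. Part (a) follows from $\rho\le1$. Part (b) follows from (1.3) and Lemma 2.4, after increasing $m_0$ to absorb the factor $2^\nu$.

For (c), repeat the construction of Lemma 2.3 with $R=1$ and the functions $f_0,\dots,f_{s-1}$. This uses at most $2(s+1)$ nodes. The error $g$ solves the ordinary differential equation $L^sg=0$ on $(-2,2)$, and its derivatives of order below $2s$ vanish at the origin. Hence $g=0$ there. ∎

Let $\Lambda=\log(1/\varepsilon)$. A periodisation error $\varepsilon$ is reached with $O((\Lambda/\log\Lambda)^{d_*})$ fields on the unit cube, uniformly in the correlation length. By (1.7), padded DNA needs a volume of order at least $(\Lambda/\kappa)^d$ as $\varepsilon\to0$.

Because (2.3) holds for complex arguments, the rate also carries over to total variation.

**Corollary 2.6.** For the rules constructed in Proposition 2.5(b) and any finite set $X\subset\overline D$, the total variation distance between the laws of $u_\sigma$ and of the Matérn field on $X$ is at most $C\exp(-c\,m^{1/d_*}\log m)$. The constants depend only on $\nu$, $\kappa$ and $d$.

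**Proof.** We may assume that $m$ is large. The reproducing kernel Hilbert space $\mathcal H$ of $\varphi$ is $H^s(\mathbb R^d)$, with an equivalent norm. Fix $\phi\in C_c^\infty((-1,2)^d)$ equal to one on $\overline D$, and put $E(x,y)=\phi(x)\phi(y)g(x-y)$. By (2.3) on $|z|\le4\sqrt d$ and Cauchy's estimates for derivatives of order at most $2\lceil s\rceil$,
$$\|E\|_{\mathcal H\otimes\mathcal H}\le CR^d(4\sqrt d/R)^{2K}=:\varepsilon\le\tfrac12.$$

Let $\Sigma$ and $\Sigma_\sigma$ be the target and sampled covariance matrices on $X$. The map $f\mapsto\Sigma^{-1/2}f|_X$ is a contraction from $\mathcal H$ to $\mathbb R^X$. Hence the eigenvalues $\lambda_i$ of $\Sigma^{-1/2}(\Sigma_\sigma-\Sigma)\Sigma^{-1/2}$ satisfy $\sum_i\lambda_i^2\le\varepsilon^2$. The Kullback–Leibler divergence is then $\frac12\sum_i(\lambda_i-\log(1+\lambda_i))\le\varepsilon^2/2$. Pinsker's inequality bounds the total variation distance by $\varepsilon/2$, which has the stated order. ∎

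**Remark 2.7.** The rule depends on $\varphi$, but it is computed only once and serves every mesh. One way to compute a rule is to start from the uniform rule with $\alpha^d$ nodes. Carathéodory's elimination procedure reduces it to the node count of Lemma 2.3, while preserving the integrals of the functions used there. The same proof, with coefficients bounded by two, shows that the covariance changes by at most twice the bound (2.3). Thus $\alpha$ can be taken arbitrarily large, and it affects only the set-up cost.

### 2.2. Connection to SPDE-Based Sampling

For $t\in\mathbb R$, let $P_i(t)$ be the orthogonal projection on $(\mathbb R^2)^{\otimes d}$ that projects the $i$th factor onto $(\cos t,\sin t)^T$. Given $\theta\in\mathbb T$, we impose on the face $x_i=p\in\{0,1\}$ the conditions
$$\big(I-P_i(p\,\theta^{(i)})\big)U=0,\qquad P_i(p\,\theta^{(i)})\,\partial_iU=0.\tag{2.4}$$
These conditions are local. In a rotated frame, half of the components satisfy a Dirichlet condition and the other half a Neumann condition. For $\theta=0$, they decouple into the $2^d$ problems of [12].

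Let $V_\theta$ be the closed subspace of $H^1(D;\mathbb R^{2^d})$ defined by the first condition in (2.4). Let $L_\theta$ be the self-adjoint operator associated with the form $\int_D(\kappa^2|U|^2+|\nabla U|^2)$ on $V_\theta$.

**Proposition 2.8.** *Let $\varphi$ be a Matérn covariance, with any $\nu>0$ and $d\ge1$. Then $U_j$ has the law of the solution of (1.9) on $D$ for the realisation $L_{\theta_j}$.*

**Proof.** Write $\theta=\theta_j$ and let $\omega\in\theta+\pi\mathbb Z^d$. At $x_i=p$, the $i$th factor of $e_\omega$ equals $\pm(\cos p\theta^{(i)},\sin p\theta^{(i)})^T$, and its derivative is perpendicular to this vector. So $e_\omega$ satisfies (2.4), and integration by parts gives $L_\theta e_\omega=(\kappa^2+|\omega|^2)e_\omega$.

The modes are orthonormal, because $e_\omega(x)\cdot e_{\omega'}(x)=\prod_i\cos((\omega_i-\omega_i')x_i)$. For $d=1$ and $\theta=0$ they are complete, since sums and differences of $e_{\pm\pi k}$ give the cosine basis in the first component and the sine basis in the second. Pointwise rotation by the angle $\theta x$ is a unitary map that takes these modes to those with twist $\theta$. Tensor products then give completeness for every $d$. The claim follows from (1.8) and (1.10). ∎

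Consequently, the untruncated estimates of Proposition 2.5 and Corollary 2.6 apply to a weighted average of independent SPDE solutions on $D$ itself.

## 3. Optimality of the Rates

We now show that other choices of nodes, and more general ways of combining images, cannot do substantially better. Throughout this section, $\varphi$ is a Matérn covariance with $\kappa\ge\kappa_0>0$. Unless stated otherwise, constants depend only on $\nu$, $d$ and $\kappa_0$.

**Definition 3.1** – *Image Scheme* –
Let $\mathcal G$ be a group of isometries of $\mathbb R^d$ that acts simply transitively on the cubes $\eta+D$, $\eta\in\mathbb Z^d$. An *image scheme of size $M$* is a kernel
$$\operatorname{cov}(x,y)=\sum_{\tau\in\mathcal G}\langle\Pi(\tau)v,v\rangle\,\varphi(x-\tau y),$$
where $\Pi$ is a unitary representation of $\mathcal G$ on $\mathbb C^M$ and $v$ is a unit vector. Its *error* is $\varepsilon=\sup_{x,y\in D}|\operatorname{cov}(x,y)-\varphi(x-y)|$.

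The size counts scalar fields per unit cube, and stationarity is not required. The following samplers are included.

- A twist rule with $m$ nodes gives a scheme of size $2^dm$. Take $\mathcal G=\mathbb Z^d$, the diagonal representation with entries $e^{i(\theta_j+\pi b)\cdot\eta}$ for $b\in\{0,1\}^d$, and $v_{j,b}=(2^{-d}w_j)^{1/2}$.
- Dirichlet, Neumann or periodic conditions on a box of $M$ lattice cubes containing $D$ give a scheme of size $M$. The image formula for the box (cf. [11, Theorem 2.1]) is a sum over a subgroup of index $M$, weighted by a character. Take $\Pi$ to be the induced representation.
- Weighted averages of independent fields with the same group $\mathcal G$ correspond to direct sums, so their sizes add.

Fix a scheme of size $M\ge2$ with error $\varepsilon\le1$, and put $R=\lceil M^{1/d}\rceil$. Let $y_0$ be the centre of $D$, and let $\tau_\eta\in\mathcal G$ map $y_0$ to $y_0+\eta$. Then
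$$g(x):=\operatorname{cov}(y_0+x,y_0)-\varphi(x)=\sum_{\eta\ne0}a_\eta\,\varphi(x-\eta),\qquad a_\eta=\langle\Pi(\tau_\eta)v,v\rangle,$$
and $|a_\eta|\le1$.

We first show that some nearby image has a substantial coefficient. This is a variant of the classical rank bound for cubature formulas [17]. We then detect that image from the derivatives of $g$ at the origin.

**Lemma 3.2.** There is $\eta^*\in\mathbb Z^d$ with $0<\|\eta^*\|_\infty\le R$ and $|a_{\eta^*}|\ge(2R)^{-d}$. Moreover, with $\lambda=3^{-d}$,
$$|g(z)|\le C\varepsilon^\lambda\qquad\text{for }z\in\mathbb C^d,\quad\|z\|_\infty\le(4\sqrt d)^{-1}.\tag{3.1}$$

**Proof.** The $(R+1)^d>M$ unit vectors $\Pi(\tau_\eta)v$ with $\eta\in\{0,\dots,R\}^d$ have a singular Gram matrix. By Gershgorin's theorem, an off-diagonal entry has modulus at least $(R+1)^{-d}\ge(2R)^{-d}$. This entry has the form $\langle\Pi(\tau_{\eta'}^{-1}\tau_\eta)v,v\rangle=a_{\eta^*}$. The linear part of $\tau_{\eta'}$ is a signed permutation, so $\|\eta^*\|_\infty=\|\eta-\eta'\|_\infty\in[1,R]$.

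By Lemma A.1 and (1.3), $g$ is holomorphic on the polydisc of radius $(2\sqrt d)^{-1}$, and it is bounded there by $\sum_\eta\rho(|\eta|/2)\le C$. At real points of this polydisc, $|g|\le\varepsilon$.

Suppose $f$ is holomorphic on the unit disc, with $|f|\le1$ throughout and $|f|\le t\le1$ on $(-1,1)$. Then $|f(z)|\le t^{1/3}$ for $|z|\le1/2$. This is the two-constants theorem [16, Section 4.3] on each half-disc, where the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$ at such points. Applying this fact to a rescaling of $g$, one variable at a time, gives (3.1). ∎

When $s\notin\mathbb N$, derivatives of $\varphi$ generate enough polynomial factors to isolate $\eta^*$ by Lagrange interpolation.

**Lemma 3.3.** If $s\notin\mathbb N$, then $\varepsilon\ge\exp(-CR(\kappa+\log R))$.

**Proof.** Let $N=C_0R$ and $k=2dN$. Here $C_0\ge12\sqrt d$ is a sufficiently large integer depending on $\nu$ and $d$; in particular, $k\ge2\nu+d+1$. Define
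$$p(x)=\prod_{i=1}^d\ \prod_{\substack{-N\le l\le N\\ l\ne\eta_i^*}}\frac{x_i-l}{\eta_i^*-l}.$$
This polynomial has degree $k$, and the moduli of its coefficients sum to at most $(N+1)^k$. It equals one at $\eta^*$ and vanishes at all other lattice points with $\|\eta\|_\infty\le N$.

By Lemma A.2, $p\,\psi_{\nu-k}=Q(\partial)\psi_\nu$ away from the origin. The polynomial $Q$ has degree at most $2k$, and the moduli of its coefficients sum to at most $((N+1)A_k)^k$. Since $\psi_\nu$ is even,
$$Q(-\partial)g(0)=\frac{\kappa^{2\nu}}{\Gamma(\nu)}\sum_{\eta\ne0}a_\eta\,p(\eta)\psi_{\nu-k}(\eta).$$
By (3.1) and Cauchy's estimates, derivatives of $g$ at the origin of order at most $2k$ are bounded by $C\varepsilon^\lambda(8\sqrt d\,k)^{2k}$. Therefore
$$\Big|\sum_{\eta\ne0}a_\eta\,p(\eta)\psi_{\nu-k}(\eta)\Big|\le\varepsilon^\lambda e^{CR(\kappa+\log R)}.\tag{3.2}$$

We claim that the term at $\eta^*$ dominates this sum. Let $\|\eta\|_\infty>N$. In each coordinate, the denominators of $p$ multiply in modulus to $(N+\eta_i^*)!\,(N-\eta_i^*)!\ge(N/e)^{2N}$. Hence $|p(\eta)|\le(2e|\eta|/N)^k$. Substituting $t\mapsto|x|^2t$ in (1.2) shows that $|x|^{-2\mu}\psi_\mu(x)$ decreases with $|x|$. Since $|\eta^*|\le N/12$, it follows that
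$$\frac{|p(\eta)|\,\psi_{\nu-k}(\eta)}{\psi_{\nu-k}(\eta^*)}\le\Big(\frac{2e|\eta^*|}N\Big)^k\Big(\frac{|\eta^*|}{|\eta|}\Big)^{k-2\nu}\le2^{-k}\Big(\frac N{|\eta|}\Big)^{d+1}.$$
By (1.1), these ratios sum to at most $CN^d2^{-k}$. This is below $\frac12(2R)^{-d}$ when $C_0$ is large. The left-hand side of (3.2) is thus at least $\frac12(2R)^{-d}\psi_{\nu-k}(\eta^*)$.

Finally, put $r=|\eta^*|\in[1,\sqrt d\,R]$ and restrict the integral in (1.2) to $r/(1+\kappa)\le t\le2r/(1+\kappa)$. This gives
$$\psi_{\nu-k}(\eta^*)\ge(\log2)\,(2r)^{-k}e^{-3(1+\kappa)r}\ge e^{-CR(\kappa+\log R)}.$$
Comparison with (3.2) proves the lemma. ∎

For $s\in\mathbb N$, Lemma A.2 is unavailable, and we use derivatives in a complex null direction instead. We first select a dominant image by maximising a weighted coefficient, a device in the spirit of Carleman estimates. We then suppress the other images with a Fejér-type filter.

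**Lemma 3.4.** If $d\ge2$, then $\varepsilon\ge\exp(-CR^2\log R)$, where $C$ depends on $\nu$, $\kappa$ and $d$.

**Proof.** Let $N=\lceil2\sqrt d\,\rceil R$, so that $N\ge2|\eta^*|$. Let $A\ge\max\{16,2\nu+d+2\}$ be an integer, to be fixed at the end. Constants in this proof may depend on $\kappa$, but not on $A$ or $R$.

Put $\tilde a_\eta=|\eta|^{2\nu}a_\eta$, and let $\eta^\circ$ maximise
$$|\tilde a_\eta|\,|\eta|^{-2AN^2}e^{A|\eta|^2/2}\qquad\text{over }0<|\eta|\le N.$$
Write $\tilde a_\circ=\tilde a_{\eta^\circ}$ and $r_\circ=|\eta^\circ|$, and define the integers
$$k=A(2N^2-r_\circ^2)\in[AN^2,2AN^2],\qquad p=\lfloor\sqrt A\,r_\circ/2\rfloor\ge\sqrt A\,r_\circ/4.$$
Choose $\zeta\in\mathbb C^d$ with real part $\eta^\circ/r_\circ$, and with imaginary part a unit vector perpendicular to $\eta^\circ$. Then $\zeta\cdot\zeta=0$ and $\|\zeta\|_\infty\le1$. Set $z_\eta=r_\circ\,\zeta\cdot\eta/|\eta|^2$, so that $z_{\eta^\circ}=1$.

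*Step 1: power sums.* By (1.4), $(\zeta\cdot\nabla)^l\psi_\nu=(-\zeta\cdot x/2)^l\psi_{\nu-l}$. For $l>\nu$ and $r=|x|$, substituting $r^2/(4t)$ as the variable in (1.2) gives
$$\psi_{\nu-l}(x)=\Gamma(l-\nu)\,(4/r^2)^{l-\nu}B_l(r),\qquad B_l(r)=\mathbb E\exp\Big(-\frac{\kappa^2r^2}{4X_{l-\nu}}\Big),$$
where $X_a$ is a Gamma variable with shape $a$ and scale one. Hence
$$(\zeta\cdot\nabla)^lg(0)=\frac{\kappa^{2\nu}2^{l-2\nu}\Gamma(l-\nu)}{\Gamma(\nu)\,r_\circ^l}\,Z_l,\qquad Z_l=\sum_{\eta\ne0}\tilde a_\eta B_l(|\eta|)\,z_\eta^l.$$
By (3.1), the left-hand side has modulus at most $C\varepsilon^\lambda\,l!\,(4\sqrt d)^l$. Therefore
$$|Z_l|\le\varepsilon^\lambda(CN)^l,\qquad l\ge k.\tag{3.3}$$

The factors $B_l\in(0,1]$ vary slowly with $l$. Indeed, Gamma variables can be coupled to increase with their shape, $\mathbb E X_a^{-1}=(a-1)^{-1}$, and $k-\nu-1\ge AN^2/2$. Since $e^{-t}$ is $1$-Lipschitz for $t\ge0$, we obtain for $r\le N$ and $0\le j\le2p$
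$$1-B_k(r)\le\frac{\kappa^2}{2A},\qquad0\le B_{k+j}(r)-B_k(r)\le\frac{\kappa^2N^2j}{4(k-\nu-1)^2}\le\frac{\kappa^2}{A^{3/2}N}.\tag{3.4}$$

*Step 2: concentration near a circle.* Let $0<r=|\eta|\le N$. The choice of $\eta^\circ$ gives
$$|\tilde a_\eta|\,(r_\circ/r)^k\le|\tilde a_\circ|\,e^{-A\Phi(r)},\qquad\Phi(r)=\frac{r^2-r_\circ^2}2-r_\circ^2\log\frac r{r_\circ}\ge\frac{(r-r_\circ)^2}2.\tag{3.5}$$
Taking $\eta=\eta^*$ shows that
$$|\tilde a_\circ|\ge(2R)^{-d}(2r_\circ/N)^k.\tag{3.6}$$

We also have $(r_\circ/r)^je^{-A\Phi(r)/2}\le3$ for $0\le j\le2p$. This is clear for $r\ge r_\circ$. Otherwise, put $u=\log(r_\circ/r)$ and $a=\sqrt A\,r_\circ\ge4$. The inequality $e^{-2u}\ge(1-u)/(1+u)$ gives $\Phi(r)\ge r_\circ^2u^2/(1+u)$. Treating $u\le1$ and $u\ge1$ separately, we find
$$ju-\tfrac12A\Phi(r)\le au-\frac{a^2u^2}{2(1+u)}\le1.$$

Let $h$ be the distance from $\eta$ to the plane spanned by $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$, and put $q_\eta=((r-r_\circ)^2+h^2)^{1/2}$. Then $|z_\eta|=(r_\circ/r)(1-h^2/r^2)^{1/2}$. Since $k\ge Ar^2$, (3.5) and the last bound give
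$$|\tilde a_\eta|\,|z_\eta|^{k+j}\le3|\tilde a_\circ|\,e^{-Aq_\eta^2/4},\qquad0\le j\le2p.\tag{3.7}$$

The point $\eta$ lies within distance $2q_\eta$ of the circle of radius $r_\circ$ about the origin in that plane. For $T\ge1$, the part of this circle within distance $2T$ of $\eta^\circ$ is covered by $O(T)$ unit balls. Hence, summing over $0<|\eta|\le N$,
$$\sum_{|\eta-\eta^\circ|\le T}e^{-q_\eta^2}\le CT,\qquad\sum_{\eta\ne\eta^\circ}\frac{e^{-q_\eta^2}}{|\eta-\eta^\circ|^2}\le C.\tag{3.8}$$
The second bound follows from the first by dyadic summation.

*Step 3: filtering along the circle.* Let
$$F(z)=\Big(\frac1p\sum_{j=0}^{p-1}z^j\Big)^2=\sum_jF_jz^j.$$
The coefficients $F_j$ are non-negative and sum to one. Moreover,
$$|F(z)|\le\frac{4\max\{1,|z|\}^{2p}}{p^2|1-z|^2}.$$

Consider $\eta\ne\eta^\circ$ with $0<|\eta|\le N$. If $q_\eta\ge|\eta-\eta^\circ|/4$, then (3.7) gives
$$|\tilde a_\eta z_\eta^kF(z_\eta)|\le3|\tilde a_\circ|\,e^{-A|\eta-\eta^\circ|^2/64}.$$
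Otherwise $|r-r_\circ|\le(r+r_\circ)/4$, so $3/5\le r/r_\circ\le5/3$. The identity
$$r^2|1-z_\eta|^2=|\eta-\eta^\circ|^2-r_\circ^2h^2/r^2$$
then gives $|1-z_\eta|\ge|\eta-\eta^\circ|/(2r_\circ)$. In this case, (3.7) and $p^2\ge Ar_\circ^2/16$ yield
$$|\tilde a_\eta z_\eta^kF(z_\eta)|\le\frac{C|\tilde a_\circ|}A\,\frac{e^{-q_\eta^2}}{|\eta-\eta^\circ|^2}.$$
Summing both cases with (3.8), we obtain
$$\sum_{0<|\eta|\le N,\ \eta\ne\eta^\circ}|\tilde a_\eta z_\eta^kF(z_\eta)|\le C|\tilde a_\circ|/A.\tag{3.9}$$

*Step 4: conclusion.* Consider $\sum_jF_jZ_{k+j}$. By (3.6), the terms with $|\eta|>N$ contribute at most
$$\sum_{|\eta|>N}|\eta|^{2\nu}(r_\circ/|\eta|)^k\le C|\tilde a_\circ|\,N^{2d+2\nu}2^{-AN^2}\le C|\tilde a_\circ|/A.$$
In the remaining terms, replace $B_{k+j}$ by $B_k$. By (3.4), (3.7) and (3.8) with $T=2N$, this changes the sum by at most $C|\tilde a_\circ|A^{-3/2}$. The term at $\eta^\circ$ is now $\tilde a_\circ B_k(r_\circ)$, and the others are bounded by (3.9). With (3.4), we conclude that
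$$\Big|\sum_jF_jZ_{k+j}-\tilde a_\circ\Big|\le C|\tilde a_\circ|/A.$$

Fix $A$ so that $C/A\le1/2$. Then some $l$ with $k\le l\le3AN^2$ satisfies
$$|Z_l|\ge\tfrac12|\tilde a_\circ|\ge\tfrac12(2R)^{-d}N^{-k}.$$
Comparison with (3.3) proves the lemma. ∎

We can now state the second main result. Let $\mathcal E(M)$ be the infimum of the errors of all image schemes of size at most $M$.

**Proposition 3.5.** *The following bounds hold for all $M\ge M_0(\nu,d)$. In both cases, twisted DNA attains the upper bound.*

*(a) If $s\notin\mathbb N$, then, with constants depending only on $\nu$, $d$ and $\kappa_0$,*
$$\exp\big(-CM^{1/d}(\kappa+\log M)\big)\le\mathcal E(M)\le\exp\big(-cM^{1/d}(\kappa+\log M)\big).$$

*(b) If $s\in\mathbb N$ and $d\ge2$, then, with $C$ depending also on $\kappa$,*
$$\exp\big(-CM^{2/d}\log M\big)\le\mathcal E(M)\le\exp\big(-cM^{1/(d-1)}\log M\big).$$
*In particular, $\log(1/\mathcal E(M))$ has exact order $M\log M$ when $d=2$.*

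**Proof.** The upper bounds follow from Proposition 2.5(b) with $m=\lfloor2^{-d}M\rfloor$ and $n=\infty$. A scheme of smaller size can be regarded as one of size $M$ by adding trivial summands to $\Pi$ and zeros to $v$. The lower bounds therefore follow from Lemmas 3.3 and 3.4, since $R\le2M^{1/d}$. ∎

**Remark 3.6.** The exact order for $s\in\mathbb N$ and $d\ge3$ remains open. The lower bounds concern image schemes, so they do not cover Robin conditions or methods that modify the spectral density, such as [1]. A finite element solution of (1.9) adds a discretisation error, which is not analysed here. We have also not optimised the constants or tested the rules numerically.

## A. Auxiliary Results

**Lemma A.1.** Let $\varphi$ satisfy Assumption 1.1, and let $y\in\mathbb R^d\setminus\{0\}$. Then $z\mapsto\varphi(y+z)$ extends holomorphically to $|z|<|y|/2$, where its modulus is at most $\rho(|y|/2)$. For $|z|\le|y|/4$, its Taylor remainder after the terms of degree below $q$ has modulus at most
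$$2\rho(|y|/2)\,(2|z|/|y|)^q.$$

**Proof.** Write $z=a+ib$ with $|a|^2+|b|^2\le|y|^2/4$. Then
$$\operatorname{Re}\big[(y+z)\cdot(y+z)\big]=|y+a|^2-|b|^2\ge(|y|-|a|)^2+|a|^2-|y|^2/4\ge|y|^2/4.$$
So $\int e^{-t(y+z)\cdot(y+z)}\,G(\mathrm dt)$ is the required extension and obeys the stated bound. Cauchy's estimate on the complex line through $z$ bounds the homogeneous Taylor term of degree $l$ by $\rho(|y|/2)(2|z|/|y|)^l$. Summing over $l\ge q$ gives the remainder bound. ∎

**Lemma A.2.** Let $s\notin\mathbb N$ and $k\in\mathbb N$, and put
$$A_k=2k+\frac{\kappa^2+d}{\operatorname{dist}(s,\mathbb Z)}.$$
For $|\gamma|_1\le j\le k$, there is a polynomial $Q_{\gamma,j}$ of degree at most $2j$ such that
$$x^\gamma\psi_{\nu-j}(x)=Q_{\gamma,j}(\partial)\psi_\nu(x),\qquad x\ne0.$$
The moduli of its coefficients sum to at most $A_k^j$.

**Proof.** We use induction on $j$, starting from $Q_{0,0}=1$. For $|\gamma|_1\le j<k$, the identities (1.4) give
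$$\psi_{\nu-j-1}=\frac{L\psi_{\nu-j}}{s-j-1},\qquad x_ix^\gamma\psi_{\nu-j-1}=2(\partial_ix^\gamma)\,\psi_{\nu-j}-2\partial_i\big(x^\gamma\psi_{\nu-j}\big).$$
These cover all monomials of degree at most $j+1$. Each step raises the degree of $Q$ by at most two. It multiplies the coefficient bound by at most $(\kappa^2+d)/|s-j-1|$ in the first case and $2\gamma_i+2$ in the second. Both factors are at most $A_k$. ∎
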